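# I.I.D. Stepsizes Accelerate Gradient Descent Beyond Separability, but Only Subpolynomially

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with suitably distributed i.i.d. stepsizes converges at the fully accelerated rate $\kappa^{-1/2}$ on quadratic and on separable convex functions with condition number $\kappa$. It has remained open what i.i.d. stepsizes can achieve on general smooth strongly convex functions, and even whether they can beat the rate $\kappa^{-1}$ of a constant stepsize. We show that the best almost sure rate is $\kappa^{-1}\exp\big((\log\kappa)^{1/2+o(1)}\big)$. An explicit heavy-tailed distribution achieves such a rate in every dimension. Conversely, every distribution that is substantially faster on quadratics makes gradient descent diverge almost surely on some strongly convex function of at most $\log\kappa$ variables. In particular, the arcsine schedule diverges without separability, and cyclic stepsizes are polynomially faster than all i.i.d. stepsizes.

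## 1 Introduction

Many regularized learning problems take the form
$$\min\nolimits_{x\in\mathbb R^d} f(x),$$
where $f$ is smooth and strongly convex with condition number $\kappa$. Gradient descent (GD) consists of the updates
$$x_{t+1}=x_t-\eta_t\nabla f(x_t). \tag{1}$$
With the best constant stepsize, the distance to the minimizer decays like $e^{-rt}$ with $r=\Theta(1/\kappa)$.

Varying the stepsize can improve $r$. On quadratics, cycling through Chebyshev stepsizes gives $r=\Theta(\kappa^{-1/2})$ (Young, 1953). The same rate is obtained when the inverse stepsizes follow the arcsine distribution (Pronzato & Zhigljavsky, 2011; Kalousek, 2017). Altschuler & Parrilo (2024) proved that i.i.d. arcsine stepsizes keep this rate on all *separable* convex functions. Their analysis needs separability or a variant of it, and leaves the following question open.

> How fast can GD with i.i.d. stepsizes converge on general smooth strongly convex functions?

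On general functions, the known accelerated schedules rely on the order of the steps. The silver schedule achieves $r=\Omega(\kappa^{-0.787})$ by placing each long step after a recursively designed run of shorter ones (Altschuler & Parrilo, 2025; see Altschuler & Parrilo, 2026, for a survey). Recent preprints beat the silver exponent in the convex setting by randomizing such recursive constructions (arXiv:2612.42935; see also arXiv:2612.49304). Lower bounds such as that of Ma & Chen (2026) concern predetermined schedules, against which the hard function can be tailored.

Neither type of argument applies to i.i.d. stepsizes. An i.i.d. sequence contains every bad ordering infinitely often, while the hard function must be fixed before the sequence is drawn. To our knowledge, nothing was known about the optimal i.i.d. rate beyond the classical bounds $\Omega(\kappa^{-1})$ and $O(\kappa^{-1/2})$.

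**Contributions.** We determine the optimal i.i.d. rate up to $\log\log\kappa$ factors in the exponent of the speed-up:
$$\frac1\kappa\exp\Big(c\,\frac{\sqrt{\log\kappa}}{\log\log\kappa}\Big)\;\le\; r\;\le\;\frac1\kappa\exp\Big(C\sqrt{\log\kappa}\,\log\log\kappa\Big).$$
The left inequality (Thm. 1) shows that i.i.d. stepsizes accelerate GD on every smooth strongly convex function, by more than any power of $\log\kappa$. It comes with a dimension-free, non-asymptotic bound. The right inequality (Thm. 2) shows that they cannot improve the exponent of $\kappa$. It holds for every distribution on $[0,\infty)$, without moment or regularity assumptions, and the failure it exhibits is almost sure divergence. In Sec. 4 we compare constant, cyclic and i.i.d. stepsizes.

## 2 Technical Background and Literature Review

**Setting.** We make two assumptions throughout.

- **(A1)** $f$ is $1$-smooth and $\kappa^{-1}$-strongly convex on $\mathbb R^d$, with minimizer $x_*$.
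- **(A2)** The $\eta_t$ are i.i.d. copies of a variable $\eta$ with law $\nu$ on $[0,\infty)$.

Let $\mathcal F_\kappa$ be the class of functions satisfying (A1) in some dimension. Let $\mathcal Q_\kappa$ consist of the scalar quadratics $\lambda x^2/2$ with $\lambda\in[1/\kappa,1]$. The *rate* of $\nu$ on a class $\mathcal F$ is
$$r(\nu;\mathcal F):=\sup\Big\{r:\ \limsup_{t\to\infty}\tfrac1t\log\|x_t-x_*\|\le -r\ \text{ a.s., for all } f\in\mathcal F \text{ and all } x_0\Big\}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line. We always take $\kappa$ larger than an absolute constant. We write $\log^\pm y=\max(\pm\log y,0)$ and $u_t:=\eta_0+\dots+\eta_{t-1}$.

**Gradient flow.** Let $\Phi_h$ be the time-$h$ map of $\dot x=-\nabla f(x)$, and set
$$G(x):=\|\nabla f(x)\|^2,\qquad v_h(x):=\frac{x-\Phi_hx}{h}=\frac1h\int_0^h\nabla f(\Phi_ux)\,du .$$
We use the following standard facts (Brézis, 1973). The map $\Phi_h$ is $e^{-h/\kappa}$-Lipschitz, the function $h\mapsto G(\Phi_hx)$ is nonincreasing, and $f(x)-f(\Phi_hx)=\int_0^hG(\Phi_ux)\,du$.

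A GD step of size $h$ differs from $\Phi_h$ by the *local error* $h\|\nabla f(x)-v_h(x)\|$. Since the flow is nonexpansive, $\|x_t-\Phi_{u_t}x_0\|$ is at most the sum of the first $t$ local errors. Our Lemma 2(iii) is a two-trajectory version of Brézis's regularization estimate.

**Random recursions and overshoots.** Under (A2), GD is an iterated random map. Such recursions typically have heavy tails, so that only low-order moments can contract (Kesten, 1973). Gürbüzbalaban et al. (2023) analyze SGD with random and cyclic stepsizes by grouping the iterations at regeneration times of the stepsize sequence and taking moments of the resulting blocks. Both of our proofs use this grouping.

Two further ideas come from earlier work. A gradient trajectory that passes through $\log\kappa$ curvature scales can have length $\sqrt{\log\kappa}$ (Gupta et al., 2021). An overshoot into a flat region is not quickly repaired (Kornowski & Shamir, 2024).

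## 3 Main Results

**Acceleration with I.I.D. Stepsizes.** Let $B:=24^4$, and let $T_0\le1/4$ and $c_1$ be sufficiently small positive absolute constants. Put $T_k:=B^kT_0$, and let $n$ be the least integer with $T_n\ge2\kappa$, so that $n=\Theta(\log\kappa)$. Define
$$s:=1-\frac1{\log n},\qquad \theta:=\frac{c_1}{\sqrt n},\qquad \varepsilon:=\frac{\theta}{2\log n},\qquad M:=\lceil\theta^{-3}\rceil .$$
For large $\kappa$ we have $s\ge5/6$. Let $\nu_\kappa$ be the law of
$$\eta=\begin{cases}T_0/M&\text{with probability }1-\varepsilon/M,\\ \min\big(T_0U^{-1/(1-\varepsilon)},\,T_n\big)&\text{with probability }\varepsilon/M,\end{cases}$$
where $U$ is uniform on $(0,1)$.

**Theorem 1.** *Assume (A1) and (A2) with $\nu=\nu_\kappa$. There is $r\ge\kappa^{-1}\exp\big(c\sqrt{\log\kappa}/\log\log\kappa\big)$, depending only on $\kappa$, such that for all $x_0$ and $t$,*
$$\mathbb P\Big(\sup_{t'\ge t}\|x_{t'}-x_*\|>e^{-rt}\|x_0-x_*\|\Big)\le13e^{-rt}.$$
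*In particular, $r(\nu_\kappa;\mathcal F_\kappa)\ge r$.*

For $T_0\le T<T_n$ we have $\mathbb P(\eta>T)=\frac\varepsilon M(T_0/T)^{1-\varepsilon}$. Integrating this tail, and using $\varepsilon(1-\varepsilon)/(1-\varepsilon-s)\le\theta$, gives for $T\in[T_0,T_n]$
$$\mathbb E[\eta\wedge T]\ge\frac{T_0}M\Big(\frac T{T_0}\Big)^{\varepsilon},\qquad \mathbb E\big[(\eta/T)^s;\,\eta>T\big]\le\theta\,\frac{\mathbb E[\eta\wedge T]}{T}. \tag{2}$$

A *window of level $k$* runs GD from $x_0=x$ until $\tau_k:=\min\{t:u_t\ge T_k\}$. We define its accumulated error, and a measure of how far the flow from $y$ is from uniform motion:
$$\mathcal E_k(x):=\sum_{t<\tau_k}\eta_t\big\|\nabla f(x_t)-v_{\eta_t\wedge T_k}(x_t)\big\|,\qquad D_k(y):=T_k\sqrt{G(y)-G(\Phi_{3T_k}y)} .$$
For steps with $\eta_t\le T_k$, the summand is exactly the local error. The main estimate is the following.

**Proposition 1.** *Let $\alpha:=1/(16(B+1))$ and $\gamma:=C_1\theta$ for a suitable absolute constant $C_1$. For all $0\le k\le n$ and all $x,y$,*
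$$\mathbb E\,\mathcal E_k(x)^s\le\alpha\|x-y\|^s+\gamma D_k(y)^s .$$

Informally, each error relaxes through $n$ scales and may be amplified by a long step at any of them. The amounts relaxed at different scales are square-summable. Hence the total amplification is of order $\theta\sqrt n$, where a scale-by-scale bound would give $\theta n$.

**Proof of Theorem 1.** Split the run into consecutive windows of level $n$, and let $\rho:=\|x_0-x_*\|$. Since $\eta\le T_n$, we have
$$\|x_t-x_*\|\le e^{-u_t/\kappa}\rho+\mathcal E_n(x_0)\qquad\text{for }t\le\tau_n.$$
Proposition 1 with $y=x_*$ gives
$$\mathbb E\|x_{\tau_n}-x_*\|^s\le(e^{-2s}+\alpha)\rho^s\le\rho^s/4,\qquad \mathbb E\max_{t\le\tau_n}\|x_t-x_*\|^s\le2\rho^s.$$
By the strong Markov property, the supremum of $\|x_t-x_*\|^s$ from the end of the $i$-th window onward has expectation at most $3\cdot4^{-i}\rho^s$.

Put $r:=\mathbb E[\eta]/(8T_n)$. By (2), $r\ge c\kappa^{\varepsilon-1}/M$, which is of the claimed size. Chernoff's bound gives $\mathbb P(u_t\le4rtT_n)\le e^{-rt}$. The steps of one window sum to less than $2T_n$, so outside this event at least $\lfloor2rt\rfloor$ windows are complete by time $t$.

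By Markov's inequality, the probability in the theorem is at most
$$e^{-rt}+12\cdot4^{-2rt}e^{rt}\le13e^{-rt}.$$
The last claim follows from the Borel–Cantelli lemma. $\square$

**Divergence with Faster I.I.D. Stepsizes.** We now turn to the converse. Notation introduced for $\nu_\kappa$ is not used in this part.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Suppose that*
$$r(\nu;\mathcal Q_\kappa)\ge\kappa^{-1}\exp\big(C_0\sqrt{\log\kappa}\,\log\log\kappa\big). \tag{3}$$
*Then there is $f\in\mathcal F_\kappa$ in dimension $d\le\log\kappa$ such that, for every $x_0\neq x_*$,*
$$\liminf_{t\to\infty}\tfrac1t\log\|x_t-x_*\|>0\quad\text{almost surely.}$$

Write
$$\ell:=\log\kappa,\qquad A:=\tfrac{C_0}{100}\log\ell,\qquad p(h):=\mathbb P(\eta>h),\qquad q(\lambda):=\mathbb E[\lambda\eta\wedge1].$$
The function $q$ is nondecreasing, and $q(y\lambda)\le yq(\lambda)$ for $y\ge1$. A law satisfying (3) must have substantial tail mass at many scales.

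**Lemma 1.** *Assume (3).*

*(i) $q(\lambda')\le C(\lambda'/\lambda)^{c}q(\lambda)$ whenever $1/\kappa\le\lambda'\le\lambda\le1/2$.*

*(ii) There are an integer $d\in[\sqrt\ell/3,\ell]$ and scales $\ell\le h_1<\dots<h_{2d}\le\kappa$ such that $h_{j+1}\ge128h_j$ and $p(h_j)\ge A\,q(1/h_j)/\sqrt d$ for all $j$.*

We build the hard function from these scales. By Lemma 8, we can choose $\mu\in[2/h_{2d},4/h_{2d}]$ with
$$\mathbb E\log^-|1-\mu\eta|\le32q(\mu). \tag{4}$$
Let
$$a:=\frac1{10\sqrt d},\qquad R:=1600,\qquad \lambda_j:=\frac{4R\varrho}{ah_j}\quad(1\le j\le d),$$
where $\varrho\in[1,2]$ is fixed in Proposition 2. Let $\varphi$ be the norm whose unit ball is the Minkowski sum of the cube $[-2a,2a]^d$ and the Euclidean unit ball. Define
$$f(x):=\frac\mu2\|x\|^2+F(x),\qquad F(x):=\frac12\sum_{j=1}^d\lambda_j\big(a\varphi(x)-x_j\big)_+^2 . \tag{5}$$
Then $f\in\mathcal F_\kappa$ (Lemma 3) and $x_*=0$.

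Each coordinate is pushed by a one-sided wall whose position is proportional to the norm. A coordinate that overshoots lands in a flat region. The overshoot increases the norm, which reactivates the other walls and gives $\Omega(d)$ new chances to overshoot.

To remove the quadratic term, put $z_t:=x_t/\prod_{i<t}|1-\mu\eta_i|$. Since $\nabla F$ is positively homogeneous,
$$z_{t+1}=\sigma_tz_t-\xi_t\nabla F(z_t),\qquad\sigma_t:=\operatorname{sign}(1-\mu\eta_t),\quad \xi_t:=\frac{\eta_t}{|1-\mu\eta_t|}. \tag{6}$$
Call a step *long* if $\eta_t\ge1/(2\mu)$, and *ordinary* otherwise. Ordinary steps have $\sigma_t=1$ and $\eta_t\le\xi_t\le2\eta_t$. By Lemma 1(ii), the probability $p_\infty$ of a long step satisfies
$$\frac{q(\mu)}{4\sqrt d}\le\mathbb P(\eta\ge2/\mu)\le p_\infty\le2q(\mu). \tag{7}$$

Cutting the stepsize sequence after each long step produces i.i.d. *blocks*. A block with steps $t_0,\dots,t_1-1$ is *successful* if $\|z_{t'}\|\ge e^{d^4}\|z_t\|$ for some $t_0\le t<t'\le t_1-1$.

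**Proposition 2.** *For a suitable $\varrho\in[1,2]$, there is a function $Y\ge0$ of the stepsizes of a block such that $\mathbb EY\le Cd\log d$ and, from any starting point,*
$$\|z_t\|\ge e^{-Y}\|z_{t_0}\|\qquad(t_0\le t\le t_1).$$
*If the block is successful, then $\|z_{t_1}\|\ge\frac14e^{d^4-Y}\|z_{t_0}\|$.*

**Proposition 3.** *From any nonzero starting point, at least one of two consecutive blocks is successful with probability at least $cd^{-2}$.*

**Proof of Theorem 2.** Let $Y'$ be the sum of $\log^-|1-\mu\eta_t|$ over a block. By Wald's identity, (4) and (7), $\mathbb EY'\le128\sqrt d$. Let $I_m$ indicate that the $m$-th pair of blocks contains a success. By Proposition 2, after $2m$ blocks,
$$\log\frac{\|x_t\|}{\|x_0\|}\ge(d^4-\log4)\sum_{i\le m}I_i-\sum_{i\le2m}(Y_i+Y_i').$$

Proposition 3 and the strong law for bounded martingale differences give $\liminf\frac1m\sum_{i\le m}I_i\ge cd^{-2}$ almost surely. The variables $Y_i+Y_i'$ are i.i.d. Hence the right side divided by $m$ has lower limit at least $cd^2-Cd\log d$, which is positive for large $\kappa$.

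Within block $i$, the quantity $\log\|x_t\|$ falls by at most $Y_i+Y_i'$, which is $o(i)$ almost surely. Block lengths are i.i.d. with finite mean $1/p_\infty$. The claim follows. $\square$

## 4 Comparisons of Rates

Since $r(\nu;\mathcal F_\kappa)\le r(\nu;\mathcal Q_\kappa)$, the two theorems answer the question of Sec. 1.

**Corollary 1.** *As $\kappa\to\infty$,*
$$\sup_\nu r(\nu;\mathcal F_\kappa)=\kappa^{-1}\exp\big((\log\kappa)^{1/2+o(1)}\big).$$

The arcsine schedule has rate $\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge2/\sqrt\kappa$ on $\mathcal Q_\kappa$ (Altschuler & Parrilo, 2024), so it satisfies (3).

**Corollary 2.** *For every large $\kappa$, GD with i.i.d. arcsine stepsizes diverges almost surely, from every $x_0\ne x_*$, on some $f\in\mathcal F_\kappa$ of at most $\log\kappa$ variables.*

The table compares the best rates of the three stepsize rules. The bold entry is new.

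| Stepsizes | Quadratic $f$ | Separable $f$ | General $f$ |
|---|---|---|---|
| Constant | $\Theta(\kappa^{-1})$ | $\Theta(\kappa^{-1})$ | $\Theta(\kappa^{-1})$ |
| Cyclic | $\Theta(\kappa^{-1/2})$ | $\Omega(\kappa^{-0.787})$ | $\Omega(\kappa^{-0.787})$ |
| I.i.d. | $\Theta(\kappa^{-1/2})$ | $\Theta(\kappa^{-1/2})$ | $\boldsymbol{\kappa^{-1}e^{(\log\kappa)^{1/2+o(1)}}}$ |

On general functions the three rules are therefore strictly ordered. For large $\kappa$, the cyclic silver schedule beats every i.i.d. rule by a factor of at least $\kappa^{0.21}$.

## 5 Conclusion

I.i.d. stepsizes accelerate GD on all smooth strongly convex functions, and the largest possible speed-up is $\exp((\log\kappa)^{1/2+o(1)})$. The results are asymptotic in $\kappa$, and the constants are far from practical. We leave open the $\log\log\kappa$ factors, the optimal rate in fixed dimension, and laws that allow negative stepsizes.

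## Appendix A: Technical Lemmas

### A.1 Gradient flow

**Lemma 2.** *Assume (A1). For all $x,y$ and $h>0$:*

*(i) $\|\nabla f(x)-v_h(x)\|^2\le G(x)-G(\Phi_hx)$.*

*(ii) $v_h$ is $\min(1,2/h)$-Lipschitz.*

*(iii) $\frac{h^2}2\big(G(\Phi_hx)-G(y)\big)\le\|x-y\|^2-\|\Phi_hx-\Phi_hy\|^2$.*

### A.2 The hard function

For a single step of (6) we write $z\mapsto z'$, and subscripts denote coordinates. For $z\neq0$, let $\varphi=\varphi(z)$ and
$$\Delta_j:=(a\varphi-z_j)_+,\qquad w_j:=\operatorname{sign}(z_j)(|z_j|-2a\varphi)_+,\qquad \bar z:=d^{-1/2}\textstyle\sum_jz_j .$$
The definition of $\varphi$ gives
$$\|w\|=\varphi,\qquad \varphi\le\|z\|\le1.2\varphi,\qquad \|\Delta\|\le1.3\varphi.$$
We call $z$:

- *armed* if $z_1\le a\varphi/2$;
- *anchored* if $z_1\ge a\|z\|/12$;
- *fresh* if $\|z-k^\circ\|\le\|k^\circ\|/400$ for some vector $k^\circ\ge0$ with at most $d/4$ nonzero entries.

A point that is not armed is anchored. Coordinate $j$ is *live* if $\Delta_j\ge\kappa^{-2}\varphi$. A step is an *accident* if $\eta\lambda_j>2^{\sqrt d}$ for some live $j$. Since $\lambda_d/(2\mu)\ge128^d/8$, a long step is an accident whenever some coordinate is live.

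**Lemma 3.** *$F$ is convex and $2\lambda_1$-smooth, and $f\in\mathcal F_\kappa$. Each step has the form*
$$z'=\sigma z+k-\beta w,\qquad k_j:=\xi\lambda_j\Delta_j\ge0,\qquad 0\le\beta\varphi\le a\|k\|_1\le\|k\|/10. \tag{8}$$
*If $\sigma=-1$, then $\|z'\|\ge\|z\|$. If $\sigma=1$, then $\bar z'-\bar z\ge9a\|k\|_1\ge9\beta\varphi$.*

**Lemma 4.** *Consider steps with $\sigma=1$ from time $t_0$ on, and let $K_t$ be the sum of the vectors $k$ over steps $t_0,\dots,t-1$. Let $t_0\le t\le t'$.*

*(i) $\|z_t\|\le2\|z_{t'}\|+3\|z_{t_0}\|$.*

*(ii) If $z_{t_0}$ is fresh, then $N_t:=\|k^\circ+K_t\|$ is nondecreasing and $0.74N_t\le\varphi(z_t)\le\|z_t\|\le1.11N_t$.*

*(iii) If $z_{t_0}$ is anchored or fresh, then $\|z_{t'}\|\ge ca^2\|z_t\|$.*

**Lemma 5.** *Let $\sigma=1$.*

*(i) If $z$ is armed and $\xi\lambda_1\ge8$, then $z'$ is anchored and $\|z'\|\ge a\|z\|$.*

*(ii) There is $\xi_*\in[1/(2\lambda_1),1/\lambda_1]$, with $\varrho\xi_*$ independent of $\varrho$, such that for all $z\ne0$ and $\xi\lambda_1\le16$,*
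$$\log\frac{\|z\|}{\|z'\|}\le\omega(\xi):=C(\xi\lambda_1\wedge1)\log d+\log^-|1-\xi/\xi_*| .$$

**Lemma 6.** *Suppose that an ordinary step has $\|k\|\ge R\varphi$. If it is not an accident, or if $\Delta_1\ge a\varphi/4$, then $z'$ is fresh and $\|z'\|\ge1000\varphi$.*

**Lemma 7.** *Let $t_0$ be a stopping time at which $z_{t_0}$ is anchored or fresh. Let $\mathcal T$ be the set of $t\ge t_0$ such that steps $t_0,\dots,t-1$ are ordinary and $\|z_i\|<e^{d^4}\|z_{t_0}\|$ for all $t_0\le i\le t$. Given the past, the probability of an accident at some time in $\mathcal T$ is at most $1/4$.*

## Appendix B: Technical Proofs

### B.1 Proofs of results in Section 3

#### Proof of Proposition 1

We use induction on $k$, and write $\rho:=\|x-y\|$ and $D:=D_k(y)$. All expectations are finite because $T_0/M\le\eta\le T_n$.

*Step 1: level $0$.* We prove the bound with $\alpha/16$ in place of $\alpha$. The window consists of at most $M$ steps of size $T_0/M$, possibly followed by one step of size at least $T_0$.

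Let $\mathcal E^\circ$ be the error of the small steps. Throughout the window, $\|x_t-\Phi_{u_t}y\|\le\rho+\mathcal E^\circ$. The map $\nabla f-v_h$ is $2$-Lipschitz, so Lemma 2(i) at the points $\Phi_{u_t}y$ and the Cauchy–Schwarz inequality give
$$\mathcal E^\circ\le2T_0(\rho+\mathcal E^\circ)+D/\sqrt M,\qquad\text{hence}\qquad \mathcal E^\circ\le4T_0\rho+2D/\sqrt M .$$
Similarly, a final step $\eta\ge T_0$ contributes at most
$$\eta\big(2\rho+2\mathcal E^\circ+D/T_0\big)\le(\eta/T_0)(4T_0\rho+2D).$$
It has at most $M$ opportunities to occur, and $M\,\mathbb E[(\eta/T_0)^s;\eta\ge T_0]\le\theta$. Since $M^{-s/2}\le\theta$,
$$\mathbb E\,\mathcal E_0(x)^s\le2(4T_0)^s\rho^s+4\theta D^s .$$
This suffices if $2(4T_0)^{5/6}\le\alpha/16$ and $C_1\ge4$.

*Step 2: sub-windows.* Let $k\ge1$. Split the run into consecutive sub-windows $i=0,1,\dots$, where sub-window $i$ has level $j(i):=\min(i,k-1)$. Let it start at iteration $t_i$, and put $U_i:=u_{t_i}$. We keep only those with $U_i<T_k$. At most $B$ of them have $i\ge k$.

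Let $e_i$ be the contribution of sub-window $i$ to $\mathcal E:=\mathcal E_k(x)$. Put $X:=\sum_ie_i^s\ge\mathcal E^s$ and $\Lambda:=\rho+\mathcal E$. Define the reference points
$$y_0:=y,\qquad y_i:=\Phi_{U_i-U_{i-1}}x_{t_{i-1}}\ \ (1\le i<k),\qquad y_i:=\Phi_{U_i}x\ \ (i\ge k),$$
and $\rho_i:=\|x_{t_i}-y_i\|$. Then $\rho_0=\rho$, while $\rho_i\le e_{i-1}$ for $1\le i<k$ and $\rho_i\le\mathcal E$ for $i\ge k$. Therefore
$$\textstyle\sum_{i\ge1}\rho_i^s\le(B+1)X. \tag{9}$$
Finally, set
$$W_i:=T_{j(i)}\sqrt{G(y_i)-G(\Phi_{2T_k-U_i}y_i)}\;\ge\;D_{j(i)}(y_i).$$
The quantities $U_i,y_i,\rho_i,W_i$ are determined at time $t_i$.

*Step 3: one sub-window.* Condition on the past at time $t_i$, and write $T:=T_{j(i)}$. Let $\mathcal E':=\mathcal E_{j(i)}(x_{t_i})$ be computed from the subsequent steps, and let $\mathcal E'_{<t}$ be its part before step $t$. Then $e_i\le\mathcal E'+Z$, where
$$Z:=\sum_t\eta_t\mathbf 1\{\eta_t>T\}\,\|v_T(x_t)-v_{\eta_t\wedge T_k}(x_t)\|$$
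and the sum is over the steps $t<\tau_k$ of the sub-window.

The point $x_t$ is within $\rho_i+\mathcal E'_{<t}$ of $\Phi_{u_t-U_i}y_i$, and $u_t+T_k<2T_k$. By Lemma 2(i) and (ii), the norm in $Z$ is at most $V_t/T$, where
$$V_t:=4(\rho_i+\mathcal E'_{<t}+W_i).$$
The sequence $V_t$ is nondecreasing and is determined before $\eta_t$ is drawn. Over the whole sub-window, $\sum_t(\eta_t\wedge T)\le2T$. Hence (2) gives
$$\mathbb EZ^s\le\theta\,\mathbb E\sum_t\frac{\eta_t\wedge T}{T}V_t^s\le8\theta\big(\rho_i^s+\mathbb E\,\mathcal E'^s+W_i^s\big).$$
Using the induction hypothesis and $8\theta\le1$,
$$\mathbb E\,e_i^s\le(2\alpha+8\theta)\rho_i^s+2\gamma D_{j(i)}(y_i)^s+8\theta W_i^s . \tag{10}$$
For $i=0$, Step 1 allows us to replace $2\alpha$ by $\alpha/8$.

*Step 4: the sub-windows $i<k$.* Let $b_i:=\|x_{t_i}-\Phi_{U_i}y\|\le\Lambda$. For $1\le i<k$, put
$$\delta_i:=b_{i-1}^2-\|y_i-\Phi_{U_i}y\|^2\ge0.$$
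Since $\|y_i-\Phi_{U_i}y\|\ge b_i-e_{i-1}$, we have $\delta_i\le b_{i-1}^2-b_i^2+2\Lambda e_{i-1}$. Summing gives
$$\textstyle\sum_i\delta_i\le\rho^2+2\Lambda\mathcal E\le2\Lambda^2 .$$

Apply Lemma 2(iii) twice: to the pair $(x_{t_{i-1}},\Phi_{U_{i-1}}y)$ with $h=U_i-U_{i-1}\ge T_{i-1}$, and to the pair $(\Phi_{2T_k}y,\Phi_{2T_k-U_i}y_i)$ with $h=T_k$. This yields
$$G(y_i)\le G(y)+\frac{2\delta_i}{T_{i-1}^2},\qquad G(\Phi_{2T_k-U_i}y_i)\ge G(\Phi_{3T_k}y)-\frac{2\Lambda^2}{T_k^2}.$$
Thus $W_i^2\le2B^2\delta_i+B^{-2(k-i)}(D^2+2\Lambda^2)$. Also $W_0\le B^{-k}D$. By Hölder's inequality and $n^{1-s/2}=\sqrt{en}$,
$$\sum_{i<k}W_i^s\le B^{-1/4}D^s+C\sqrt n\,\Lambda^s . \tag{11}$$

*Step 5: the sub-windows $i\ge k$.* Two more applications of Lemma 2(iii) give
$$W^2:=T_{k-1}^2\big(G(\Phi_{T_{k-1}}x)-G(\Phi_{2T_k}x)\big)\le B^{-2}D^2+4\rho^2 .$$
Since $U_i\ge T_{k-1}$, we have $W_i\le W$. The intervals $[U_i,U_i+3T_{k-1})$ lie in $[T_{k-1},2T_k]$ and cover each point at most three times. So $\sum_{i\ge k}D_{k-1}(y_i)^2\le3W^2$. By Hölder's inequality and $s\ge5/6$,
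$$\sum_{i\ge k}D_{k-1}(y_i)^s\le2B^{1-s/2}W^s\le2B^{-1/4}D^s+C\rho^s,\qquad \sum_{i\ge k}W_i^s\le C(D^s+\rho^s). \tag{12}$$

*Step 6: closing the induction.* Sum (10) and use (9), (11), (12) and $\Lambda^s\le\rho^s+X$. For an absolute constant $C_2\ge1$ that does not depend on $C_1$ or $c_1$,
$$\mathbb EX\le\frac\alpha8\rho^s+2\alpha(B+1)\mathbb EX+\big(6B^{-1/4}\gamma+C_2\theta\big)D^s+C_2(\gamma+\theta)\sqrt n\,(\rho^s+\mathbb EX).$$
Here $2\alpha(B+1)=1/8$ and $6B^{-1/4}=1/4$. Take $C_1:=4C_2$, and then $c_1$ so small that $C_2(C_1+1)c_1\le\alpha/4$. We obtain
$$\mathbb EX\le\tfrac12\big(\alpha\rho^s+\gamma D^s+\mathbb EX\big),$$
which proves the claim at level $k$. $\square$

#### Proof of Lemma 1

Let $r$ be the right side of (3). By Lemma 8 and Fubini's theorem, $\mathbb E\log^-|1-\lambda\eta|<\infty$ for almost every $\lambda$. For such $\lambda\in[1/\kappa,1]$, the strong law and (3) give $\mathbb E\log|1-\lambda\eta|\le-r$. Averaging over $[\lambda,2\lambda]$ and applying Lemma 8,
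$$r+\mathbb E\log^+(\lambda\eta)\le33q(\lambda)\qquad(1/\kappa\le\lambda\le1/2). \tag{13}$$

(i) For a large absolute constant $\Omega$, inequality (13) gives
$$q(\lambda/\Omega^2)\le\mathbb P(\lambda\eta>\Omega)+\frac{q(\lambda)}\Omega\le\Big(\frac{33}{\log\Omega}+\frac1\Omega\Big)q(\lambda)\le\frac{q(\lambda)}2 .$$
Iterating proves (i).

(ii) Let $H(h):=\mathbb E[\eta\wedge h]=hq(1/h)$ and $\epsilon(h):=p(h)/q(1/h)\in[0,1]$. Then
$$H(2h)\le(1+\epsilon(h))H(h),\qquad H(h)\le h,\qquad H(\kappa)\ge\kappa r/33,$$
where the last inequality comes from (13). So the sum of $\epsilon(2^i)$ over $2^i\in[\ell,\kappa]$ is at least $\log(\kappa r/(66\ell))$.

Some residue class of $i$ modulo $7$ therefore contributes at least $\frac18C_0\sqrt\ell\log\ell$. It has at most $\ell$ elements. Sort its values as $\epsilon_{(1)}\ge\epsilon_{(2)}\ge\cdots$.

If $\epsilon_{(m)}<2A/\sqrt m$ for all $m\ge\sqrt\ell$, their sum would be at most $(1+4A)\sqrt\ell$, which is too small. So $\epsilon_{(m)}\ge2A/\sqrt m$ for some $m\in[\sqrt\ell,\ell]$. Take $d:=\lfloor m/2\rfloor$ and the scales carrying the $2d$ largest values. $\square$

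#### Proof of Proposition 2

Let $\tau$ be the first step of the block with $\eta_\tau\lambda_1\ge8$. The long step qualifies, so $\tau<t_1$. Each earlier step is ordinary and has $\xi\lambda_1\le16$, so it reduces $\log\|z\|$ by at most $\omega(\xi)$.

At step $\tau$ there are three cases.

- If $\sigma_\tau=-1$, the block ends and the norm does not decrease.
- If $\sigma_\tau=1$ and $z_\tau$ is not armed, then $z_\tau$ is anchored.
- If $\sigma_\tau=1$ and $z_\tau$ is armed, then $z_{\tau+1}$ is anchored and $\|z_{\tau+1}\|\ge a\|z_\tau\|$, by Lemma 5(i).

In each case, Lemmas 3 and 4(iii) give $\|z_t\|\ge ca^3\|z_\tau\|$ for $\tau\le t\le t_1$. We may therefore take
$$Y:=\textstyle\sum_{t_0\le t<\tau}\omega(\xi_t)+C\log d.$$

The ratio $\xi/\xi_*$ is proportional to $\varrho$, and the law of $\xi$ does not depend on $\varrho$. By Lemma 8, some $\varrho\in[1,2]$ satisfies
$$\mathbb E\big[\log^-|1-\xi/\xi_*|;\ \eta\text{ ordinary}\big]\le Cq(\lambda_1).$$
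Moreover, since $8\le\lambda_1h_1\le C\sqrt d$,
$$\mathbb P(\eta\lambda_1\ge8)\ge p(h_1)\ge q(1/h_1)/\sqrt d\ge q(\lambda_1)/(Cd).$$
Wald's identity now gives $\mathbb EY\le Cd\log d$.

If the block is successful at times $t<t'$, then Lemma 4(i), together with Lemma 3 for a final step with $\sigma=-1$, gives
$$\|z_{t_1}\|\ge\tfrac12\big(\|z_{t'}\|-3\|z_t\|\big)\ge\tfrac14e^{d^4}\|z_t\|\ge\tfrac14e^{d^4-Y}\|z_{t_0}\|.\qquad\square$$

#### Proof of Proposition 3

*Step 1: from a fresh point, the current block is successful with probability at least $1/2$.* Restart the clock at a fresh point $z_0$. At least $d/2$ indices $j$ lie outside the support of $k^\circ$ and satisfy $|z_{0,j}|\le aN_0/20$. Call this set $J$, and let $L_j:=1/(40\lambda_j)$.

We claim that, for $j\in J$,
$$\Delta_j(z_t)\ge a\varphi(z_t)/4\quad\text{as long as $u_t\le L_j$ and all earlier steps are ordinary.} \tag{14}$$
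By Lemma 4(ii), whenever $|z_{t,j}|\le aN_t/4$ we have $w_j=0$ and $0.49aN_t\le\Delta_j\le1.36aN_t$. Inductively,
$$|z_{t,j}|\le aN_0/20+2.72\,aN_t\lambda_ju_t\le aN_t/4.$$
This proves (14).

Let $L:=\max_{j\in J}L_j$. For $u\le L$, let $j(u)$ be the least $j\in J$ with $L_j\ge u$. Call step $t$ a *hit* if $u_t\le L$ and $\eta_t>h_{j(u_t)}$.

All steps before the first hit are ordinary. At that hit, (14) shows that $j=j(u_t)$ is live. If the hit is not an accident, it is therefore ordinary, and $k_j\ge h_j\lambda_ja\varphi/4\ge R\varphi$. By Lemmas 6 and 4(ii), it produces a fresh point of norm at least $e\|z_0\|$.

To bound the probability of no hit, define
$$\pi(u):=\frac{p(h_{j(u)})}{2H(h_{j(u)})}\,\mathbf 1\{u\le L\},\qquad V(u):=\exp\Big(-\int_u^\infty\pi\Big),$$
where $H(h)=\mathbb E[\eta\wedge h]$. The function $\pi$ is nonincreasing. For $u\le L$ and $h=h_{j(u)}$ we have $\pi(u)h\le1/2$, so
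$$\mathbb E[V(u+\eta);\eta\le h]\le V(u)\,\mathbb E[1+2\pi(u)\eta;\ \eta\le h]\le V(u).$$
Thus $V(u_t)\mathbf 1\{\text{no hit before }t\}$ is a supermartingale. Since $u_t\to\infty$ and $V=1$ beyond $L$, the probability of no hit is at most $V(0)$. By Lemma 1(ii) and $L_j\ge cah_j$,
$$\int_0^\infty\pi\ge\sum_{j\in J}\frac{L_j}{2}\cdot\frac{A}{2h_j\sqrt d}\ge cA .$$
We fix $C_0$ so large that $e^{-cA}\le\ell^{-5}$.

Repeat this argument from each new fresh point, at most $d^4$ times. The block is successful unless some repetition has no hit, or an accident occurs before the norm has grown by $e^{d^4}$. By Lemma 7, these events have total probability at most $d^4\ell^{-5}+1/4\le1/2$.

*Step 2: a block starting at an armed point is successful with probability at least $cd^{-3/2}$.* Let $T:=a/(100\lambda_1)<h_1$. While $u_t\le T$, smoothness of $F$ gives
$$\|z_t-z_0\|\le(e^{4\lambda_1T}-1)\|z_0\|\le0.06a\varphi(z_0).$$
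Hence $\Delta_1(z_t)\ge a\varphi(z_t)/4$. By Lemma 6, an ordinary step larger than $h_1$ at such a time produces a fresh point.

By (7) and Lemma 1,
$$p_\infty\le C2^{-cd}q(1/h_1)\le p(h_1)/2.$$
So each step is ordinary and larger than $h_1$ with probability at least $p(h_1)/2$. By Wald's identity, the expected number of times $t$ with $u_t\le T$ is at least $T/H(T)\ge T/H(h_1)$. At most one of these times carries a step larger than $h_1$.

A fresh point is therefore reached with probability at least
$$\frac{Tp(h_1)}{2H(h_1)}\ge\frac{T}{2h_1\sqrt d}\ge cd^{-3/2}.$$
Now apply Step 1.

*Step 3: a block starting at a point that is not armed is successful, or ends at an armed point, with probability at least $cd^{-1/2}$.* The starting point is anchored. By Lemma 7, with probability at least $3/4$ either the block is successful or no coordinate is live just before its long step. This event depends only on the ordinary steps of the block. The size of the long step is independent of them, and by (7) it is at least $2/\mu$ with probability at least $1/(8\sqrt d)$.

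For such a step, $\sigma=-1$ and $\xi\le2/\mu\le\kappa$. If coordinate $1$ is not live, then
$$k_1\le\varphi/\kappa<(a-\kappa^{-2})\varphi\le z_1,\qquad w_1\ge0.$$
By (8), $z_1'<0$, so $z'$ is armed.

Steps 2 and 3 together prove the proposition. $\square$

### B.2 Proofs of results in Appendix A

#### Proof of Lemma 2

(i) Let $\bar G:=\frac1h\int_0^hG(\Phi_ux)\,du\ge G(\Phi_hx)$. Jensen's inequality gives $\|v_h(x)\|^2\le\bar G$. Convexity gives
$$\langle\nabla f(x),v_h(x)\rangle\ge\frac{f(x)-f(\Phi_hx)}h=\bar G.$$
Expanding the square proves (i).

(ii) This follows from the two formulas for $v_h$.

(iii) Write $x^u=\Phi_ux$ and $y^u=\Phi_uy$. For $u\le h$, add the inequalities
$$f(x^h)\ge f(y^u)+\langle\nabla f(y^u),x^h-y^u\rangle,\qquad f(y^u)\ge f(x^u)+\langle\nabla f(x^u),y^u-x^u\rangle.$$
This gives
$$\langle\nabla f(x^u)-\nabla f(y^u),x^u-y^u\rangle\ge\int_u^h\big(G(x^{u'})-\langle\nabla f(y^u),\nabla f(x^{u'})\rangle\big)du'\ge\frac{h-u}2\big(G(x^h)-G(y)\big).$$
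The left side equals $-\frac12\frac d{du}\|x^u-y^u\|^2$. Integrating over $[0,h]$ proves (iii). $\square$

#### Proof of Lemma 3

Each term of $F$ is the squared positive part of a convex function, so $F$ is convex.

On $\{\varphi=1\}$, the outer unit normal is $w$, and $\nabla\varphi=w/(1+2a\|w\|_1)$. On this set $w$ is $1$-Lipschitz and $2a\|w\|_1$ is $0.2$-Lipschitz, so $\nabla\varphi$ is $1.2$-Lipschitz. The map $z\mapsto z/\varphi(z)$ has local Lipschitz constant at most $2.2/\varphi$. Hence $\nabla\varphi$ has local Lipschitz constant at most $3/\varphi$ away from $0$.

Now
$$\nabla F=-(\lambda_j\Delta_j)_j+a\Big(\sum_j\lambda_j\Delta_j\Big)\nabla\varphi .$$
The map $\Delta$ is $1.1$-Lipschitz and $\|\Delta\|\le1.3\varphi$. So $\nabla F$ is Lipschitz with constant $(1.1+0.11+0.39)\lambda_1\le2\lambda_1$. Since $\mu\ge1/\kappa$ and $\mu+2\lambda_1\le C\sqrt d/\ell\le1$, we have $f\in\mathcal F_\kappa$.

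The same formula gives (8). If $\sigma=-1$, then $\|z'\|=\|z+\xi\nabla F(z)\|\ge\|z\|$ because $\langle\nabla F(z),z\rangle\ge0$. If $\sigma=1$, then
$$\bar z'-\bar z\ge10a\|k\|_1-\beta\varphi\ge9a\|k\|_1.\qquad\square$$

#### Proof of Lemma 4

By (8), $z_t=z_{t_0}+K_t-E_t$ with $\|E_t\|\le a\|K_t\|_1\le\|K_t\|/10$. The vector $K_t$ is nonnegative and coordinatewise nondecreasing. Thus
$$\|z_t-z_{t_0}\|\le1.1\|K_{t'}\|\le\tfrac{11}9\|z_{t'}-z_{t_0}\|,$$
which gives (i).

If $z_{t_0}$ is fresh, then $\|z_t-(k^\circ+K_t)\|\le(\frac1{10}+\frac1{400})N_t$. This gives (ii), and also (iii) in the fresh case.

For the anchored case, define
$$\Psi(z):=\max_{0\le y\le1}\,(yz_1+y^2\bar z)\le2\|z\|.$$
We show that $\Psi$ does not decrease, by evaluating the expression at $z'$ with the maximizer $y$ for $z$.

- If $y=0$, there is nothing to prove.
- If $y=1$, the change is at least $-\beta\varphi+9\beta\varphi\ge0$.
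- If $0<y<1$ and $\Psi(z)>0$, then $z_1=2y|\bar z|>0$ and $z_1'\ge(1-\beta)z_1$. The change is at least $y^2\beta(9\varphi-2|\bar z|)\ge0$.

At an anchored point, the choice $y=z_1/(2\|z\|)$ gives $\Psi(z)\ge z_1^2/(4\|z\|)\ge ca^2\|z\|$. Hence $\|z_{t'}\|\ge ca^2\|z_{t_0}\|$, and (i) completes the proof. $\square$

#### Proof of Lemma 5

By homogeneity, assume $\varphi=1$.

(i) We have $w_1\le0$ and $\Delta_1\ge\max(a/2,-z_1)$. So
$$z_1'\ge(\xi\lambda_1-1)\Delta_1\ge\xi\lambda_1a/4\ge2a.$$
Also $\|z'\|\le(1+2\xi\lambda_1)\|z\|\le3\xi\lambda_1$. Both claims follow.

(ii) On $[0,16/\lambda_1]$, define
$$\Gamma(\xi):=-(1+2a)+\xi\lambda_1\frac{(1+3a)^2}{1+2a}+\frac{a^2}{1+2a}\sum_{j\ge2}\frac{\xi\lambda_j}{1-\xi\lambda_j}.$$
This function has slope at least $\lambda_1$ and a zero $\xi_*\in[1/(2\lambda_1),1/\lambda_1]$. It depends on $\varrho$ only through $\varrho\xi$.

If $\xi\lambda_1\le1/4$, the claim follows from $\|z'\|\ge(1-2\xi\lambda_1)\|z\|$. Otherwise it suffices to prove
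$$\|z'\|\ge\tfrac12\min\big(a,\ \lambda_1|\xi-\xi_*|\big). \tag{15}$$
Suppose $\|z'\|\le a/2$. We have $\beta\le21a\le1/2$, and $\xi\lambda_j\le1/8$ for $j\ge2$.

For $j\ge2$, the inequality $z_j>2a$ would give $z_j'\ge2a$. The inequality $z_j<-2a$ would give
$$z_j'\le z_j+\frac{a-z_j}8+\frac{|z_j|-2a}2\le-a.$$
Both are impossible, so $w_j=0$ for $j\ge2$ and $|z_1|=1+2a$. A positive $z_1$ would give $z_1'\ge1/2$. Hence
$$z_1=-(1+2a),\qquad k_1=\xi\lambda_1(1+3a),\qquad\beta=\frac{a\|k\|_1}{1+2a}.$$

For $j\ge2$ we have $z_j\le z_j'<a$, so $k_j=\xi\lambda_j(a-z_j')/(1-\xi\lambda_j)$. Substituting into $z_1'=z_1+k_1+\beta$ gives
$$z_1'=\Gamma(\xi)-\frac a{1+2a}\sum_{j\ge2}\frac{\xi\lambda_jz_j'}{1-\xi\lambda_j}.$$
Thus $\lambda_1|\xi-\xi_*|\le|\Gamma(\xi)|\le2\|z'\|$, which proves (15). $\square$

#### Proof of Lemma 6

We first find a set of at most $2\sqrt d$ coordinates outside which $k$ has $\ell_1$-norm at most $\|k\|/R$.

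If the step is not an accident, take $\{j:1/8\le\eta\lambda_j\le2^{\sqrt d}\}$. Coordinates with $\eta\lambda_j<1/8$ have $k_j\le2.6\eta\lambda_j\varphi$, and these sum to at most $\varphi/2$. Coordinates with $\eta\lambda_j>2^{\sqrt d}$ are not live. Since $\xi\le\kappa$, they contribute at most $\varphi/\kappa$. The total is at most $\varphi\le\|k\|/R$.

If $\Delta_1\ge a\varphi/4$, then $k_j\le(6/a)128^{1-j}k_1$, and we take the first $\lfloor2\sqrt d\rfloor$ coordinates.

Let $k^\circ$ be the restriction of $k$ to this set. For large $d$,
$$\|z'-k^\circ\|\le\|z\|+\frac{\|k\|}R+a\|k\|_1\le\Big(\frac{2.2+a}R+a(2\sqrt d)^{1/2}\Big)\|k\|\le\frac{3\|k\|}R\le\frac{\|k^\circ\|}{400}.$$
Finally, $\|z'\|\ge0.9\|k\|-\|z\|\ge1000\varphi$. $\square$

#### Proof of Lemma 7

Call an ordinary step *loud* if $z_j'>2a\varphi$ for some $j$ with $\Delta_j>0$, and *quiet* otherwise.

*There are few loud steps.* At a loud step, $k_j+\beta|w_j|>a\varphi$, so $\|k\|_1\ge a\varphi/2$. By Lemma 3, $\bar z$ then increases by at least $\|z\|/(30d)$.

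Put $b:=a^2\|z_{t_0}\|$. By Lemma 4(iii), $\|z_t\|\ge c\sqrt{\bar z_t^2+b^2}$ on $\mathcal T$. So the nondecreasing quantity $\operatorname{arsinh}(\bar z_t/b)$ gains at least $c/d$ at each loud step. On $\mathcal T$ its absolute value is at most $2d^4$. Hence $\mathcal T$ contains at most $Cd^5$ loud steps.

*Quiet steps contract $\Delta$.* If $\Delta_j>0$, then $w_j\le0$, so
$$z_j\le z_j+k_j\le z_j'\le2a\varphi.$$
This implies $\|k\|\le1.4\varphi$, and so $\beta\le1$. If $\Delta_j=0$, it follows that $\min(z_j,2a\varphi)\le z_j'\le z_j$.

No coordinate moves away from $[-2a\varphi,2a\varphi]$, so $\varphi(z')\le\varphi(z)$. Consequently,
$$\Delta_j(z')\le(1-\xi\lambda_j)_+\Delta_j(z)\le e^{-(\eta\lambda_j\wedge1)}\Delta_j(z).$$

*Counting live times.* Consider a run of quiet steps. At its start $\Delta_j\le1.3\varphi$, and by Lemma 4(iii) the value of $\varphi$ stays above $ca^2$ times its initial value. Hence the sum of $\eta_t\lambda_j\wedge1$ over the times at which $j$ is live, including the step that ends the run, is at most $\log(C\kappa^2/a^2)+1\le C\ell$. Summing over runs,
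$$\sum_{t\in\mathcal T}(\eta_t\lambda_j\wedge1)\,\mathbf 1\{j\text{ live at }t\}\le C\ell d^5 .$$

The event $\{t\in\mathcal T,\ j\text{ live at }t\}$ is determined before $\eta_t$ is drawn. So the expected number of such times is at most $C\ell d^5/q(\lambda_j)$. By Lemma 1(i),
$$\mathbb P(\eta\lambda_j>2^{\sqrt d})\le q(2^{-\sqrt d}\lambda_j)\le C2^{-c\sqrt d}q(\lambda_j).$$
Summing over $j$, the probability of an accident is at most $C\ell d^62^{-c\sqrt d}$. Since $\ell\le9d^2$, this is at most $1/4$ for large $\kappa$. $\square$

## Appendix C: Supporting Lemma

**Lemma 8.** *For $y\ge0$ and $u\in[1,2]$,*
$$\int_1^2\log^-|1-u'y|\,du'\le32(y\wedge1),\qquad\log^+|1-uy|\ge\log^+y-(y\wedge1).$$

**Proof.** For $y\le1/4$, the integrand is at most $4y$. For $y>1/4$, the integral is at most $y^{-1}\int_{\mathbb R}\log^-|t|\,dt=2/y\le8$. This proves the first inequality.

In the second inequality, the right side is nonpositive for $y\le2$. For $y\ge2$, use $uy-1\ge y/2$. $\square$
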